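# Near-universal optimality in metric privacy: a class of weighted graphs has bounded overhead exactly when it excludes a minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private mechanism is universally optimal if every consumer, whatever her prior and monotone loss, can post-process its output and do as well as with a mechanism designed for her. For metric differential privacy ($d$-privacy), such mechanisms are known when the answers lie on a line, and they already fail to exist on a triangle.

We show that they nearly exist far beyond the line. Take a finite connected graph with arbitrary edge lengths and no $\mathsf K_h$ minor, and let $\eta>0$. We construct one $\alpha d$-private mechanism, with $\alpha$ depending only on $h$ and $\eta$, that can be remapped to match any $d$-private mechanism on every input, up to a factor $1+\eta$ in the size of the errors and a factor $1+\eta$ in their probability. For planar graphs, $\alpha$ is polynomial in $1/\eta$. Conversely, if a class of graphs excludes no minor, then no bounded $\alpha$ gives even a constant-factor approximation for all edge lengths. With suitable constants in place of $1+\eta$, the optimal worst-case $\alpha$ is $\Theta(\log h)$. None of the three relaxations can be dropped, even on trees. We also characterize, up to the values of the constants, all finite metric spaces on which approximate universal optimality is possible.

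## 1 Introduction

A differentially private answer [1] is usually read by many consumers, who differ in what they already know and in how they value errors. Running a separate mechanism for each of them multiplies the privacy loss. Ghosh, Roughgarden and Sundararajan [2] showed that this is unnecessary for a counting query: every Bayesian consumer with a monotone loss can remap the geometric mechanism into one that is optimal for her. The same holds for risk-averse consumers [3]. Brenner and Nissim [4] then proved that counting queries are essentially the only example, and asked for a useful approximate notion.

Chatzikokolakis, Andrés, Bordenabe and Palamidessi [5] observed that the existence of such mechanisms depends on the metric $d$ used to measure distinguishability. By changing it, they obtained universally optimal mechanisms for sums, averages and percentiles. In all these examples the answers lie on a line. The secrets for which $d$-privacy is most natural often do not: a position lies in a road network, and a diagnosis in a taxonomy. This leads to the question studied here: *in which metric spaces can one release serve all consumers?*

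For networks we give a complete answer, in the following sense. Let $d$ be the shortest-path metric of a graph with no $\mathsf K_h$ minor. The edge lengths are arbitrary, so they absorb the usual parameter $\epsilon$. For every $\eta\in(0,1]$ we construct an $\alpha d$-private mechanism $K$, where the *overhead* $\alpha$ depends only on $h$ and $\eta$. For every $d$-private mechanism $M$ that outputs a guess of the secret, some remap $R$ satisfies

$$\Pr\big[d(x,R(K(x)))>(1+\eta)r\big]\ \le\ (1+\eta)\,\Pr\big[d(x,M(x))>r\big]\qquad\text{for all }x\text{ and all }r\ge0 .$$

There is no additive error, and no dependence on the size, degree or diameter of the graph. In particular, for every prior, the expected distance to the secret is within $(1+\eta)^2$ of the $d$-private optimum. If a class of graphs excludes no minor, then no such result holds, even with large constants and even for priors on two points.

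In a Euclidean space of fixed dimension, a statement of this kind is easy. The Laplace mechanism with a larger budget returns a point very close to the secret, and the consumer can apply $M$ to that point. In a network, however, a ball of small radius may contain arbitrarily many well-separated points, and then no private mechanism can locate the secret. The Laplace mechanism fails already on a star (Example 1).

Our mechanism therefore does not report a location. It reports a bit string from which one can estimate the distance between the secret and any *given* point, with exponentially small failure probability. We show that such estimates suffice to imitate every private mechanism. The main difficulty is to provide them at all distance scales without paying privacy for each scale.

**Related work** Exact universal optimality has been extended to the continuous line [6], and studied in general metric spaces for restricted classes of losses [7] or priors [8]. An asymptotic version for histograms with multinomial priors appears in [9]. Zhang [10] determines the competitive ratio of a single locally private release on $n$ values, at the same budget and in terms of value of information. It is $1/(2^{n-1}-1)$ for arbitrary tasks and $1/(n-1)$ for ordered two-action tasks. For one known consumer, an optimal $d$-private mechanism can be found by linear programming [11], and the optimal worst-case accuracy is described geometrically in [12]. To our knowledge, no earlier guarantee for all priors and monotone losses is independent of the size of the space, even for trees.

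Several ingredients come from elsewhere. Comparison with mechanisms that have a smaller budget is used in [13]. We rely on the sparse covers of Conroy and Filtser [14] and the tree covers of Chang et al. [15, 16]. Our rounding maps form a hierarchy of sparse partitions as in [17], and our labels are distance threshold labels in the spirit of [18]. Noisy indicator vectors are used in RAPPOR [19]. Taking a Lipschitz envelope of densities and renormalizing is the device behind the extension theorem of Borgs, Chayes, Smith and Zadik [20]. Our remap is an exponential mechanism [21], and reducing estimation to pairwise tests is a classical idea of Le Cam and Birgé [22]. Three of our lower bounds use standard obstructions to metric embeddings [23–25].

**Contribution** Our results, all for finite spaces, are the following.

- Every metric with an excluded minor has a mechanism with the guarantee displayed above and bounded overhead (Theorem 8). This follows from a general construction for spaces with sparse covers (Theorem 7).
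- Among classes of graphs with arbitrary edge lengths, only those excluding a minor have this property. For constant approximation factors we determine the optimal overhead up to a constant (Theorem 9 and its corollary).
- On trees, the overhead cannot be below 2, and neither factor $1+\eta$ can be replaced by 1 (Theorem 10).
- In an arbitrary metric space, approximate universal optimality reduces to two-point priors and is equivalent to a covering condition, up to changes in the constants (Theorems 4 and 5).

**Plan of the paper** Section 2 fixes notation and states the geometric results we use. Section 3 defines approximate universal optimality and characterizes it. Section 4 constructs the mechanism. Section 5 treats networks, Section 6 treats product spaces, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

**Mechanisms** Throughout, $(\mathcal X,d)$ is a finite metric space and $B(x,t)$ is a closed ball. A mechanism $K:\mathcal X\to\mathcal P(\mathcal Z)$ is *$d$-private* [5] if $K(x)(Z)\le e^{d(x,y)}K(y)(Z)$ for all $x,y$ and all measurable $Z$. It has *overhead* $\alpha>0$ if it is $\alpha d$-private. In that case the measures $K(x)$ have strictly positive densities $k_x$ with respect to a common measure. A *remap* is a Markov kernel $R:\mathcal Z\to\mathcal P(\mathcal X)$, and $RK$ denotes $K$ followed by $R$.

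The *overlap* of two inputs is $\mathrm{ov}(x,y)=\int\min(k_x,k_y)=1-\frac12\|k_x-k_y\|_1$. If $K$ has overhead $\alpha$, then

$$1-\mathrm{ov}(x,y)\ \le\ \big\|\sqrt{k_x}-\sqrt{k_y}\big\|_2\ \le\ \alpha\,d(x,y). \tag{1}$$

The first inequality is Cauchy–Schwarz. The second follows from $|\sqrt{k_x}-\sqrt{k_y}|\le(1-e^{-\alpha d(x,y)/2})\sqrt{k_x+k_y}$.

**Metrics** Graphs are finite and connected, with positive edge lengths. A metric is *$\mathsf K_h$-minor-free* if it is the shortest-path metric, on some set of vertices, of a graph that does not have the complete graph $\mathsf K_h$ as a minor. Trees are $\mathsf K_3$-minor-free, and planar graphs are $\mathsf K_5$-minor-free.

Let $\sigma,\tau\ge1$. We say that $\mathcal X$ has *$(\sigma,\tau)$-covers* if for every $t>0$ there is a family of sets of diameter at most $\sigma t$ such that each ball $B(x,t)$ lies inside one of them, and each point belongs to at most $\tau$ of them. This is a quantitative form of finite Nagata dimension [26].

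**Theorem 1 ([14, Theorem 5]).** *Every $\mathsf K_h$-minor-free metric has $(9,O(h^4))$-covers.*

A *$(1+\zeta)$-tree cover* of $\mathcal X$ is a family of weighted trees $\mathcal T$, each containing $\mathcal X$ and satisfying $d_{\mathcal T}\ge d$, such that every pair has $d_{\mathcal T}(x,y)\le(1+\zeta)d(x,y)$ in some tree.

**Theorem 2 ([15, Theorem 1.2], [16, Theorem 1.8]).** *For $0<\zeta\le1/2$, every $\mathsf K_h$-minor-free metric has a $(1+\zeta)$-tree cover with $2^{h^{O(h)}/\zeta}$ trees. For planar graphs, $O(\zeta^{-3}\log(1/\zeta))$ trees suffice.*

## 3 Approximate universal optimality

A consumer who has her own $d$-private mechanism, and remaps its output to a guess, obtains a $d$-private mechanism $M:\mathcal X\to\mathcal P(\mathcal X)$. These mechanisms are our benchmark. Write
$$\mathrm{err}_M(x,r)=M(x)\{w:d(x,w)>r\}.$$

**Definition 1.** *Let $\beta,\gamma\ge1$. A mechanism $K$ is $(\beta,\gamma)$-universal if for every $d$-private $M:\mathcal X\to\mathcal P(\mathcal X)$ there is a remap $R$ such that*
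$$\mathrm{err}_{RK}(x,\gamma r)\le\beta\,\mathrm{err}_M(x,r)\qquad\text{for all }x\in\mathcal X,\ r\ge0 .$$

The definition mentions neither priors nor losses, but it covers all monotone losses in the sense of [2].

**Proposition 1.** *Let $M,R$ be as in Definition 1, and let $g_x:[0,\infty)\to[0,\infty)$ be nondecreasing. Then for every $x$,*
$$\mathbb E_{w\sim RK(x)}\,g_x\big(d(x,w)/\gamma\big)\ \le\ \beta\ \mathbb E_{w\sim M(x)}\,g_x\big(d(x,w)\big).$$

Averaging over a prior gives the guarantee for Bayesian consumers, and maximizing over $x$ gives it for risk-averse ones. The approximation factor is $\beta\gamma^p$ for the loss $d^p$, and $\beta$ for the binary loss. The results also apply to oblivious mechanisms for a uniformly sensitive query: by [5, Theorem 6], one may take $\mathcal X$ to be the suitably scaled space of answers.

All our upper bounds go through one sufficient condition. It asks that the output rank near points above far ones with high confidence.

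**Definition 2.** *A $(\beta,\gamma)$-score for $K$ is a family of functions $S_z:\mathcal X\to\mathbb R$, measurable in $z$, such that*
$$\mathbb E_{z\sim K(x)}\,e^{S_z(w)-S_z(v)}\le\beta\,e^{-d(x,v)-d(x,w)}\qquad\text{whenever }d(x,w)>\gamma\,d(x,v).$$

**Theorem 3.** *Let $\beta,\gamma\ge1$. A mechanism with a $(\beta,\gamma)$-score is $(\beta,\gamma)$-universal. For a given $M$, one can take the remap*
$$R(z)(w)\ \propto\ M(w)(w)\,e^{S_z(w)}.$$

The condition concerns only two candidates $v,w$ at a time. No union bound over $\mathcal X$ is needed, because the privacy of $M$ controls the weights $M(w)(w)$.

**Characterization 1** The simplest consumer has a uniform prior on two points and the loss $d$. We call $K$ *$C$-competitive on pairs* if each such consumer can remap $K$ to obtain at most $C$ times her optimal $d$-private loss. For $C\ge1$, we call $K$ *$C$-separating* if $\mathrm{ov}(x,y)\le Ce^{-d(x,y)/2}$ for all $x,y$.

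**Theorem 4.**

*(i) If $K$ is $(C,\gamma)$-universal for some $\gamma$, or is $C$-competitive on pairs, then $K$ is $C$-separating.*

*(ii) If $K$ is $C$-separating with overhead $\alpha$, then eight independent runs of $K$ form a $(16C^4,\,4\alpha+1)$-universal mechanism with overhead $8\alpha$.*

*Example 1.* Take a star with $n$ leaves and edges of length $\ell=\ln(2\beta)$. Consider a Laplace mechanism $K(x)(z)=\lambda(z)e^{-\alpha d(x,z)}$ in the sense of [5], with outputs in the star. The row of the center shows that $\lambda$ sums to at most $e^{\alpha\ell}$ over the leaves. The rows of two leaves $x,y$ differ only in the columns $x$ and $y$. Hence the two leaves with the smallest $\lambda$ satisfy $1-\mathrm{ov}(x,y)\le e^{\alpha\ell}/n$. If $K$ is $(\beta,\gamma)$-universal, then $\mathrm{ov}(x,y)\le1/2$ by Theorem 4, so $\alpha\ge\ln(n/2)/\ln(2\beta)$.

**Characterization 2** Separation can be expressed without reference to mechanisms.

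**Definition 3.** *An $(\alpha,C)$-soft cover is a finite measure $\nu$ on the nonempty subsets $A\subseteq\mathcal X$ such that, for all $x,y$ and all $t\ge0$,*
$$\nu\{A:x\in A\}\ge1,\qquad \nu\{A:d(x,A)\le t,\ d(y,A)\le t\}\le Ce^{\alpha t-d(x,y)/2}.$$

**Theorem 5.** *If $\mathcal X$ has a $C$-separating mechanism with overhead $\alpha$, then it has an $(\alpha,C)$-soft cover. Conversely, if $\nu$ is an $(\alpha,C)$-soft cover, then $K(x)(A)\propto\nu(A)e^{-2\alpha d(x,A)}$ is $2C$-separating with overhead $4\alpha$.*

Thus, for any class of finite metric spaces, three properties are equivalent when all parameters are required to be bounded over the class: having universal mechanisms, having mechanisms that are competitive on pairs, and having soft covers. The next section shows that a large family of spaces has these properties, with much better approximation factors than Theorem 4 provides.

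## 4 Constructing universal mechanisms

### 4.1 Private proximity tests

We start from a non-private way of certifying that two points are close.

**Definition 4.** *Let $\rho,m,N\ge1$. The space $\mathcal X$ has $(\rho,m,N)$-labels if for every radius $t>0$ one can assign to each point $x$ two sets of tokens, $L(x)$ of size at most $m$ and $Q(x)$ of size at most $N$, such that*
$$d(x,w)\le t\ \Longrightarrow\ L(x)\cap Q(w)\ne\emptyset\ \Longrightarrow\ d(x,w)\le\rho t .$$

**Proposition 2.**

*(i) A space with $(\sigma,\tau)$-covers has $(\sigma,1,\tau)$-labels.*

*(ii) A space with a $(1+\zeta)$-tree cover of $s$ trees, $0<\zeta\le1$, has $\big((1+\zeta)(1+3\zeta),\ 3s/\zeta,\ 25s/\zeta^2\big)$-labels.*

The following theorem is the core of the paper. Its overhead does not depend on the number $I$ of scales.

**Theorem 6.** *Let $\mathcal X$ have $(\sigma,\tau)$-covers and $(\rho,m,N)$-labels. Let $0<\xi\le1$, $u>0$, $b\ge1$, and $r_i=u(1+\xi)^i$ for $0\le i\le I$. There is a mechanism $K$ with overhead*
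$$\frac{160\,\sigma^2m\,\big(b+\ln(4\tau N)\big)}{\xi^2u},$$
*and, for each $i$ and each $w\in\mathcal X$, a test that reads the output and answers "near" or "far". On input $x$:*

- *if $d(x,w)\le r_i$, the test answers "far" with probability at most $e^{-br_i/u}$;*
- *if $d(x,w)>(1+4\xi)\rho\,r_i$, it answers "near" with probability at most $e^{-br_i/u}$.*

We describe the construction for $u=1$. The general case follows by applying it to $d/u$, which has covers and labels with the same parameters. Put
$$\Lambda=4\sigma,\qquad t_j=\xi\Lambda^{j-1}\quad(j\ge0),\qquad c=b+\ln(4\tau N),\qquad a=5mc\Lambda^2/\xi^2 .$$

*Step 1: rounding.* For each $j$, take a cover at radius $2t_j$ and fix a representative point in each of its sets. Let $p_j(x)$ be the representative of a set containing $B(x,2t_j)$. Let $q_j=p_j\circ\dots\circ p_0$. For each $i$, let $j(i)$ be the largest $j\ge0$ with $\Lambda^j\le r_i$.

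*Step 2: noisy labels.* Let $L_i,Q_i$ be labels at radius $(1+2\xi)r_i$. On input $y$, an auxiliary mechanism $T$ produces one bit for each $i$ and each token that occurs in $L_i$ or $Q_i$. The bit says whether the token belongs to $L_i(q_{j(i)}(y))$, and is then flipped independently with probability $1/(1+e^{cr_i})$. The test for $(i,w)$ answers "near" if the bit of some token of $Q_i(w)$ is 1.

*Step 3: the envelope.* The mechanism $T$ lacks the required privacy, since two very close points may be rounded differently at every scale. Define
$$F_x(z)=\max_{y\in\mathcal X}e^{-a\,d(x,y)}\,T(y)(z),\qquad K(x)(z)=\frac{F_x(z)}{\sum_{z'}F_x(z')} . \tag{2}$$

The envelope makes $K$ private. It keeps the tests accurate because the roundings are nested: all inputs in a ball together produce at most $\tau$ different sequences of labels at the scales well above its radius, however many such scales there are.

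The mechanism is also easy to sample. Draw $y$ uniformly, draw $z\sim T(y)$, and accept with probability $F_x(z)/\sum_{y'}T(y')(z)$. The expected number of rounds is at most $|\mathcal X|$.

### 4.2 Mechanisms of nearly optimal utility

The largest scale at which a test answers "far" gives an estimate of $d(x,w)$. A negative multiple of this estimate is a score, and Theorem 3 then applies.

**Theorem 7.** *Let $\mathcal X$ have $(\sigma,\tau)$-covers and $(\rho,m,N)$-labels. For all $0<\eta\le1$ and $\beta\ge1+\eta$, there is a $(\beta,(1+\eta)\rho)$-universal mechanism with overhead*
$$O\!\left(\frac{\sigma^2\rho\,m}{\eta^3}\Big(1+\frac{\ln(2\tau N/\eta)}{\ln\beta}\Big)\right).$$
*The implied constant is absolute.*

Taking $\eta=1$ and the labels of Proposition 2(i) gives a bound in terms of covers alone.

**Corollary.** *If $\mathcal X$ has $(\sigma,\tau)$-covers and $\beta\ge2$, then it has a $(\beta,2\sigma)$-universal mechanism with overhead $O\big(\sigma^3(1+\ln\tau/\ln\beta)\big)$.*

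## 5 Universal optimality in networks

### 5.1 Graphs with an excluded minor

Combining Theorem 7 with Theorems 1 and 2 gives our main result.

**Theorem 8.** *Let $(\mathcal X,d)$ be a $\mathsf K_h$-minor-free metric, $h\ge3$.*

*(i) For every $0<\eta\le1$, there is a $(1+\eta,1+\eta)$-universal mechanism with overhead $2^{h^{O(h)}/\eta}$. For planar graphs the overhead is $O(\eta^{-8}\log^2(2/\eta))$.*

*(ii) For every $\beta\ge2$, there is a $(\beta,18)$-universal mechanism with overhead $O(1+\log h/\log\beta)$.*

### 5.2 Graphs with large minors

A large clique minor lets us place an expander inside the graph, and then even the consumers with two-point priors cannot all be served.

**Theorem 9.** *There are absolute constants $c_0>0$ and $h_0$ with the following property. If a graph has a $\mathsf K_h$ minor with $h\ge h_0$, and $C\ge1$, then for some edge lengths every $C$-separating mechanism on its vertices has overhead at least $c_0\ln h/\ln(2C)$.*

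**Corollary.** *For a class $\mathcal G$ of graphs, the following are equivalent.*

*(a) Some $\mathsf K_h$ is a minor of no member of $\mathcal G$.*

*(b) For every $\eta>0$ there is $\alpha$ such that every member, with any edge lengths, has a $(1+\eta,1+\eta)$-universal mechanism with overhead $\alpha$.*

*(c) There are $\alpha$ and $C$ such that every member, with any edge lengths, has a mechanism with overhead $\alpha$ that is $C$-competitive on pairs.*

*Moreover, for $h\ge3$, $\beta\ge2$ and $\gamma\ge18$, the worst-case overhead needed for $(\beta,\gamma)$-universality on $\mathsf K_h$-minor-free metrics is $\Theta(1+\log h/\log\beta)$.*

### 5.3 The three relaxations

Theorem 8 relaxes exact universal optimality in the budget, in the probability of an error, and in its size. Each relaxation is needed, however generous we are with the other two.

**Theorem 10.** *In each of the following cases there is a weighted tree that has no $(\beta,\gamma)$-universal mechanism with overhead $\alpha$:*

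*(i) $\alpha<2$, with $\beta,\gamma$ arbitrary;*

*(ii) $\beta=1$, with $\alpha,\gamma$ arbitrary;*

*(iii) $\gamma=1$, with $\alpha,\beta$ arbitrary.*

## 6 Universal optimality in product spaces

Brenner and Nissim [4] ask that an approximate notion of optimality behave well when several answers are released together. Our mechanisms do so for the Manhattan metric $d_1(x,y)=\sum_i d(x[i],y[i])$ studied in [5]. The benchmark here includes mechanisms that treat the coordinates jointly, and priors may be correlated.

**Proposition 3.** *Let $\mathcal X_1,\dots,\mathcal X_n$ satisfy the hypotheses of Theorem 7 with the same parameters. Running its mechanisms independently on the coordinates gives a $(\beta^n,(1+\eta)\rho)$-universal mechanism on $(\prod_i\mathcal X_i,d_1)$, with the same overhead.*

Some dependence on $n$ is unavoidable.

**Proposition 4.** *On $\{0,1\}^n$ with the Hamming metric scaled by $2\ln(2C)/n$, every $C$-separating mechanism has overhead at least $\sqrt n/(4\ln(2C))$.*

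In particular, an embedding into $L_1$ does not by itself give bounded overhead. The planar case of Theorem 8 is therefore not a formal consequence of the recently announced embedding of planar metrics into $L_1$ [27].

## 7 Conclusion

Exact universal optimality fails on very small graphs, but an arbitrarily close approximation is available, at bounded overhead, on every class of networks that excludes a minor. When edge lengths are arbitrary, it is available on no other class of networks.

The results concern losses that are monotone in the privacy metric, and the constants in our construction are too large for direct use. We do not know the optimal dependence of the overhead on $\eta$, or the smallest overhead that gives a constant approximation on planar graphs.

## A Proofs

When the input $x$ is fixed, we abbreviate $d(x,v)$ to $d_v$.

### A.1 Proofs for Section 3

**Proof of Proposition 1.** For $\theta\ge0$, the set $H=\{s:g_x(s)>\theta\}$ is empty or has the form $(r,\infty)$ or $[r,\infty)$. In each case
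$$\Pr_{w\sim RK(x)}[d_w/\gamma\in H]\le\beta\Pr_{w\sim M(x)}[d_w\in H].$$
For $(r,\infty)$ this is Definition 1. For $[r,\infty)$ it follows by a limit from below if $r>0$, and from $\beta\ge1$ if $r=0$. Integrate over $\theta$. ∎

**Proof of Theorem 3.** Put $\mu(w)=M(w)(w)$ and fix $x$ and $r$. The privacy of $M$ gives
$$e^{-d_w}M(x)(w)\le\mu(w)\le e^{d_w}M(x)(w). \tag{3}$$
In particular $\mu$ is not identically zero, so $R$ is well defined. It depends on neither $x$ nor $r$.

Let $V=B(x,r)$, $W=\{w:d_w>\gamma r\}$ and $p=M(x)(V)$. We must show that $RK(x)(W)\le\beta(1-p)$. This is trivial if $p=0$, so let $p>0$. Put
$$A_z=\sum_{w\in W}\mu(w)e^{S_z(w)},\qquad B_z=\sum_{v\in V}\mu(v)e^{S_z(v)} .$$
By (3), and by Cauchy–Schwarz for the second inequality,
$$A_z\le\sum_{w\in W}M(x)(w)\,e^{d_w+S_z(w)},\qquad p^2\le B_z\sum_{v\in V}M(x)(v)\,e^{d_v-S_z(v)} .$$
Every pair $(v,w)\in V\times W$ has $d_w>\gamma d_v$. Multiplying the two bounds and using Definition 2 therefore gives
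$$\mathbb E_{z\sim K(x)}\frac{A_z}{B_z}\le\frac{\beta\,M(x)(W)\,M(x)(V)}{p^2}\le\frac{\beta(1-p)}{p}.$$
Since $V$ and $W$ are disjoint, $R(z)(W)\le\varphi(A_z/B_z)$, where $\varphi(s)=s/(1+s)$ is increasing and concave. By Jensen's inequality,
$$RK(x)(W)\le\frac{\beta(1-p)}{p+\beta(1-p)}\le\beta(1-p).\qquad∎$$

**Proof of Theorem 4.** (i) Fix $x\ne y$ and let $D=d(x,y)$. On input $s$, let $M$ add standard Laplace noise to $d(x,s)$, and output $x$ if the result is at most $D/2$ and $y$ otherwise. Since $d(x,\cdot)$ is 1-Lipschitz, $M$ is $d$-private. On each of the inputs $x,y$, it returns the wrong point with probability $\frac12e^{-D/2}$.

For any remap $R$,
$$\mathrm{err}_{RK}(x,0)+\mathrm{err}_{RK}(y,0)\ge1-RK(x)(x)+RK(y)(x)\ge\mathrm{ov}(x,y).$$
Hence $(C,\gamma)$-universality gives $\mathrm{ov}(x,y)\le Ce^{-D/2}$.

Under the uniform prior on $\{x,y\}$, the expected distance loss of $M$ is $\frac D2e^{-D/2}$. Every guess $w$ satisfies $d(x,w)+d(y,w)\ge D$, so every remap of $K$ has loss at least $\frac D2\mathrm{ov}(x,y)$. Competitiveness thus gives the same bound.

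(ii) By Cauchy–Schwarz,
$$\int\sqrt{k_xk_w}=\int\sqrt{\min(k_x,k_w)\max(k_x,k_w)}\le\sqrt{2\,\mathrm{ov}(x,w)} .$$
The densities $k'_x$ of eight independent runs therefore satisfy $\int\sqrt{k'_xk'_w}\le16C^4e^{-2d_w}$ and $k'_x\le e^{8\alpha d_v}k'_v$. With $S_z(w)=\frac12\ln k'_w(z)$,
$$\mathbb E\,e^{S_z(w)-S_z(v)}=\int k'_x\sqrt{k'_w/k'_v}\le16C^4e^{4\alpha d_v-2d_w}.$$
If $d_w>(4\alpha+1)d_v$, the exponent is at most $-d_v-d_w$. Apply Theorem 3. ∎

**Proof of Theorem 5.** Given $K$, let $\nu(A)$ be the measure of the set of pairs $(z,s)\in\mathcal Z\times(0,\infty)$ for which $\{v:k_v(z)\ge s\}=A$. Here $z$ has the dominating measure and $s$ has Lebesgue measure. Then $\nu\{A:x\in A\}=\int k_x=1$. If $A$ meets both $B(x,t)$ and $B(y,t)$, privacy gives $s\le e^{\alpha t}\min(k_x(z),k_y(z))$. Such sets thus have total weight at most $e^{\alpha t}\mathrm{ov}(x,y)\le Ce^{\alpha t-d(x,y)/2}$.

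Conversely, replacing $x$ by $y$ changes both $\nu(A)e^{-2\alpha d(x,A)}$ and its sum over $A$ by a factor of at most $e^{2\alpha d(x,y)}$. So the overhead is $4\alpha$. The sum over $A$ is at least 1, and therefore
$$\mathrm{ov}(x,y)\le\sum_A\nu(A)e^{-2\alpha\max(d(x,A),d(y,A))}\le\int_0^\infty2\alpha e^{-2\alpha t}\,Ce^{\alpha t-d(x,y)/2}\,dt=2Ce^{-d(x,y)/2}.\qquad∎$$

### A.2 Proofs for Section 4

**Proof of Proposition 2.** (i) The tokens are the sets of a cover at radius $t$. Let $L(x)$ consist of one set containing $B(x,t)$, and let $Q(w)$ consist of all sets containing $w$. Both implications are immediate.

(ii) Put $t'=(1+\zeta)t$ and $\theta=\zeta t'$. Consider one tree $\mathcal T$. Root it, view its edges as segments, and attach an infinite ray above the root. Mark every point whose signed height above the root is an integer multiple of $\theta$. Tokens are pairs $(y,l)$, where $y$ is marked and $l\ge0$ is an integer. Counting each point as its own ancestor, define
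$$L(x)=\big\{\big(y,\lceil d_{\mathcal T}(x,y)/\theta\rceil\big):\ y\text{ a marked ancestor of }x,\ d_{\mathcal T}(x,y)\le t'+\theta\big\},$$
$$Q(w)=\big\{(y,l):\ y\text{ a marked ancestor of }w,\ l\theta+d_{\mathcal T}(w,y)\le t'+3\theta\big\}.$$
Then $|L(x)|\le1/\zeta+2\le3/\zeta$ and $|Q(w)|\le(1/\zeta+4)^2\le25/\zeta^2$.

Suppose that $d_{\mathcal T}(x,w)\le t'$, and let $y$ be the lowest marked common ancestor of $x$ and $w$. Then $d_{\mathcal T}(x,y)\le t'+\theta$ and $d_{\mathcal T}(x,y)+d_{\mathcal T}(w,y)\le t'+2\theta$. So the token of $y$ in $L(x)$ lies in $Q(w)$. Conversely, a common token $(y,l)$ gives
$$d(x,w)\le d_{\mathcal T}(x,w)\le l\theta+d_{\mathcal T}(w,y)\le(1+3\zeta)t'.$$
Now take the disjoint union of these labels over all trees. If $d(x,w)\le t$, then $d_{\mathcal T}(x,w)\le t'$ in some tree, so the union has the required properties. ∎

**Proof of Theorem 6.** We take $u=1$ and use the construction of Section 4.1.

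*Privacy.* The triangle inequality gives $F_x(z)\le e^{a\,d(x,x')}F_{x'}(z)$ for all $x,x',z$. The same then holds for the sums over $z$. So $K$ has overhead $2a=160\sigma^2mc/\xi^2$.

*Rounding.* We claim that for all $x$ and all $j\ge0$,
$$d(x,q_j(x))\le t_{j+1},\qquad|q_j(B(x,t_j))|\le\tau . \tag{4}$$
The map $p_l$ moves a point by at most $2\sigma t_l$, and $2\sigma\sum_{l\le j}t_l\le4\sigma t_j=t_{j+1}$. This proves the first bound. It follows that $q_{j-1}$ maps $B(x,t_j)$ into $B(x,2t_j)$, where $q_{-1}$ is the identity. For $y\in B(x,2t_j)$, the set used to define $p_j(y)$ contains $B(y,2t_j)$, and hence contains $x$. At most $\tau$ sets of the cover contain $x$, which proves the second bound.

*Inputs with the same rounding.* Suppose that $q_j(y)=q_j(y')$. Then $q_l(y)=q_l(y')$ for all $l\ge j$. So the bits before flipping can differ only for indices $i$ with $j(i)<j$, that is, with $r_i<\Lambda^j$. If $j=0$ there are no such indices, and $T(y)=T(y')$.

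In general, at most $2m$ bits differ for each such $i$, and each changes the probability of an output by a factor of at most $e^{cr_i}$. The sum of the $r_i$ below $\Lambda^j$ is at most $\Lambda^j(1+\xi)/\xi\le2\Lambda^j/\xi$. Therefore
$$T(y)(z)\le\exp(4mc\Lambda^j/\xi)\,T(y')(z). \tag{5}$$

*Domination.* Fix $x$. By (4), for each $j$ there is a set $Y_j\subseteq B(x,t_j)$ with $|Y_j|\le\tau$ and $q_j(Y_j)=q_j(B(x,t_j))$. Put $\omega_0=1$ and $\omega_j=e^{-c\Lambda^j}$ for $j\ge1$.

Given $y\in\mathcal X$, let $j$ be the least index with $d(x,y)\le t_j$, and choose $y'\in Y_j$ with $q_j(y')=q_j(y)$. Then
$$e^{-a\,d(x,y)}\,T(y)(z)\le\omega_j\,T(y')(z).$$
For $j=0$ this holds because $T(y)=T(y')$. For $j\ge1$ it follows from (5), since $a\,d(x,y)>a\,t_{j-1}=5mc\Lambda^j/\xi$ and $m/\xi\ge1$.

Taking $y=x$ in (2) shows that $\sum_zF_x(z)\ge1$. Consequently,
$$K(x)(z)\le F_x(z)\le\sum_{j\ge0}\omega_j\sum_{y\in Y_j}T(y)(z). \tag{6}$$
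Also $\omega_{j+1}\le\omega_j/2$, so $\sum_{j\ge J}\omega_j\le2\omega_J$ for every $J$.

*Accuracy.* Fix $i$ and $w$ such that one of the two cases of the theorem applies. Let $E$ be the set of outputs on which the test is wrong for $x$.

Let $j\le j(i)$, $y\in Y_j$ and $y^*=q_{j(i)}(y)$. By (4),
$$d(x,y^*)\le t_j+t_{j(i)+1}\le2\xi\Lambda^{j(i)}\le2\xi r_i .$$
If $d(x,w)\le r_i$, then $d(y^*,w)\le(1+2\xi)r_i$, so $L_i(y^*)$ meets $Q_i(w)$. If $d(x,w)>(1+4\xi)\rho r_i$, then $d(y^*,w)>(1+2\xi)\rho r_i$, so these two sets are disjoint. In both cases, an output of $T(y)$ lies in $E$ only if one of the at most $N$ bits read by the test was flipped. Thus $T(y)(E)\le Ne^{-cr_i}$.

For $j>j(i)$ we use $T(y)(E)\le1$, together with $\Lambda^{j(i)+1}>r_i$. Summing (6) over $E$ gives
$$K(x)(E)\le2\tau Ne^{-cr_i}+2\tau\,\omega_{j(i)+1}\le4\tau Ne^{-cr_i}\le e^{-br_i},$$
where the last step uses $r_i\ge1$. ∎

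**Proof of Theorem 7.** Put $\gamma=(1+\eta)\rho$ and
$$\xi=\frac\eta{12},\quad\rho'=(1+4\xi)\rho,\quad\lambda=\rho'\Big(1+\frac1\xi\Big),\quad u=\frac{\ln\beta}{2\lambda},\quad b'=\ln\frac2{\xi^2},\quad b=4\lambda u+b' .$$
Apply Theorem 6 with $I$ so large that $r_I$ is at least the diameter of $\mathcal X$. The overhead is
$$\frac{320\,\sigma^2m\lambda}{\xi^2}\Big(2+\frac{\ln(8\tau N/\xi^2)}{\ln\beta}\Big),$$
which has the stated order because $\lambda=O(\rho/\eta)$.

Let $D_z(w)=(1+\xi)r_i$, where $i$ is the largest index whose test for $w$ answers "far". If there is none, let $D_z(w)=u$. Define $S_z=-\lambda D_z$. Fix $x$, and take expectations over $z\sim K(x)$.

*Overestimates.* Suppose that $D_z(v)>u+(1+\xi)d_v$. Then $D_z(v)=(1+\xi)r_i\le2r_i$ for some $i$ with $r_i>d_v$ whose test answered "far". Such outputs contribute to $\mathbb E\,e^{2\lambda D_z(v)}$ at most
$$\sum_ie^{4\lambda r_i-br_i/u}=\sum_ie^{-b'(1+\xi)^i}\le\frac{e^{-b'}}{1-e^{-\xi}}\le\xi .$$
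Here we used $b'(1+\xi)^i\ge b'+i\xi$ and $1-e^{-\xi}\ge\xi/2$. Hence
$$\mathbb E\,e^{2\lambda D_z(v)}\le(1+\xi)\,e^{2\lambda(u+(1+\xi)d_v)} . \tag{7}$$

*Underestimates.* If $d_w\le\rho'u$, then always $D_z(w)\ge d_w/\rho'$. Otherwise, let $i$ be the largest index with $\rho'r_i<d_w$. Then $i<I$ and $d_w/\rho'\le(1+\xi)r_i\le2r_i$. So $D_z(w)\ge d_w/\rho'$ unless test $i$ answers "near". That event has probability at most
$$e^{-br_i/u}\le e^{-b'}e^{-4\lambda r_i}\le\xi\,e^{-2\lambda d_w/\rho'}.$$
Since $D_z\ge0$, in both cases
$$\mathbb E\,e^{-2\lambda D_z(w)}\le(1+\xi)\,e^{-2\lambda d_w/\rho'} . \tag{8}$$

*The score.* By (7), (8) and Cauchy–Schwarz,
$$\mathbb E\,e^{S_z(w)-S_z(v)}\le(1+\xi)\sqrt\beta\,\exp\!\big(\lambda(1+\xi)d_v-(1+1/\xi)d_w\big).$$
We have $(1+\xi)^2\le1+\eta\le\beta$, and
$$\xi\big(\lambda(1+\xi)+1\big)=\rho'(1+\xi)^2+\xi\le\rho(1+\xi)^7\le\rho\,e^{7\eta/12}\le\gamma .$$
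Therefore, for all $x,v,w$,
$$\mathbb E\,e^{S_z(w)-S_z(v)}\le\beta\exp\!\Big(-d_v-d_w+\frac{\gamma d_v-d_w}{\xi}\Big). \tag{9}$$
So $S$ is a $(\beta,\gamma)$-score, and Theorem 3 completes the proof. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 8.** By Theorem 1 we may take $\sigma=9$ and $\tau=O(h^4)$. Part (ii) is then the corollary of Theorem 7.

For (i), take a $(1+\zeta)$-tree cover with $\zeta=\eta/12$, consisting of $s$ trees. Proposition 2(ii) gives labels with $\rho\le e^{\eta/3}$, $m=O(s/\eta)$ and $N=O(s/\eta^2)$. Apply Theorem 7 with $\eta/3$ in place of $\eta$ and with $\beta=1+\eta$. The resulting $\gamma$ is at most $e^{2\eta/3}\le1+\eta$, and the overhead is $O(s\,\eta^{-5}\log(2hs/\eta))$. Substituting the values of $s$ from Theorem 2 gives both bounds. ∎

**Proof of Theorem 9.** Let $G$ be the graph, and let $n\in\{h-1,h\}$ be even. For $h_0$ large, $n\ge36$ and there is a 3-regular graph $H$ on $n$ vertices whose edge expansion is at least a positive absolute constant [28]. Every $L_1$ metric is a nonnegative combination of cuts. Hence, as in [23], there is an absolute constant $C_0$ such that every map $f:V(H)\to L_1$ satisfies
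$$\operatorname*{avg}_{i,j\in V(H)}\|f(i)-f(j)\|_1\le C_0\operatorname*{avg}_{ij\in E(H)}\|f(i)-f(j)\|_1 . \tag{10}$$

The graph $H$ is a minor of $G$. Fix its branch sets, a spanning tree of each, and one edge of $G$ representing each edge of $H$. Put $\ell=4\ln(2C)/\log_2n$. Give length $\ell/|V(G)|$ to the spanning-tree edges, length $\ell$ to the representing edges, and length $n\ell$ to all others. Choose a vertex $x_i$ in each branch set. Then $d(x_i,x_j)\ge\ell\,d_H(i,j)$ for all $i,j$, where $d_H$ counts edges, and $d(x_i,x_j)\le2\ell$ for $ij\in E(H)$.

A ball of radius $\frac12\log_2n$ in $H$ has at most $3\sqrt n\le n/2$ vertices. So at least half of the ordered pairs satisfy $d(x_i,x_j)\ge2\ln(2C)$. For a $C$-separating mechanism, these pairs have $1-\mathrm{ov}(x_i,x_j)\ge1/2$. If its overhead is $\alpha$, then by (1) the edges of $H$ have $1-\mathrm{ov}(x_i,x_j)\le2\alpha\ell$. Applying (10) to $f(i)=k_{x_i}/2$ gives $1/4\le2C_0\alpha\ell$, which is the claim. ∎

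**Proof of the corollary of Theorem 9.** Theorem 8(i) gives (a)⇒(b). Proposition 1 gives (b)⇒(c). Theorems 4(i) and 9 give (c)⇒(a).

In the last statement, the upper bound is Theorem 8(ii). For $h>h_0$, the lower bound $\Omega(\log h/\log\beta)$ follows from Theorems 4(i) and 9 applied to the graph $\mathsf K_{h-1}$. The lower bound 2, which also covers bounded $h$, is Theorem 10(i), proved independently below. ∎

**Proof of Theorem 10.** In each part we suppose that such a mechanism $K$ exists on every weighted tree, and derive a contradiction.

(i) We may assume $1\le\alpha<2$. Take a star with center $o$, $n$ leaves and edges of length $\ell\ge1$. Let $m=\lfloor e^\ell\rfloor$ and $n\ge m$.

For a set $U$ of $m$ leaves, define $M_U$ as follows. On input $s\in U$, it outputs $s$ with probability $1-e^{-\ell}$, and a uniform element of $U$ otherwise. On any other input it outputs a uniform element of $U$. Since $m\le e^\ell$, each output probability changes by a factor of at most $e^\ell$ along an edge. So $M_U$ is $d$-private. By universality with $r=0$, some remap of $K$ identifies every $s\in U$ with probability at least $1-\beta e^{-\ell}$.

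Let $f_s=dK(s)/dK(o)$, so that $0\le f_s\le A:=e^{\alpha\ell}$. The average success probability of a remap on $U$ is at most $\frac1m\int\max_{s\in U}f_s\,dK(o)$. Hence
$$\Phi(s_1,\dots,s_m)=\frac1m\int\Big(\sum_if_{s_i}-\max_if_{s_i}\Big)\,dK(o)$$
is at most $\beta e^{-\ell}$ for distinct leaves. It is always at most 1. For independent uniform leaves we thus have $\mathbb E\Phi\le\beta e^{-\ell}+m^2/n$.

For a lower bound, write
$$\sum_if_{s_i}-\max_if_{s_i}=\int_0^A\big(\#\{i:f_{s_i}>t\}-1\big)_+\,dt .$$
Let $q(z,t)$ be the fraction of leaves $s$ with $f_s(z)>t$. Its mean is $1/A$ when $z\sim K(o)$ and $t$ is uniform in $[0,A]$. The function
$$\psi(q)=\mathbb E\big(\mathrm{Bin}(m,q)-1\big)_+=mq-1+(1-q)^m$$
is convex. By Jensen's inequality and $2\le m\le A$,
$$\mathbb E\Phi\ge\frac Am\,\psi(1/A)\ge\frac Am\binom m2A^{-2}(1-1/A)^{m-2}\ge\frac{m-1}{2eA}.$$
Letting $n\to\infty$ gives $\beta\ge(e^\ell-2)e^{(1-\alpha)\ell}/(2e)$. Since $\alpha<2$, this fails for large $\ell$.

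(ii) Take a complete binary tree with equal edge lengths and diameter 1. By Theorem 4(i), $1-\mathrm{ov}(x,y)\ge1-e^{-d(x,y)/2}\ge d(x,y)/4$. By (1), the map $x\mapsto\sqrt{k_x}$ embeds the tree into a Hilbert space with distortion at most $4\alpha$. Bourgain [24] proved that the least such distortion tends to infinity with the depth of the tree, a contradiction.

(iii) Choose $\ell\ge1$ with $\beta e^{-\ell}\le1/2$. Take a path $y_1,\dots,y_n$ with edges of length $1/n$, and attach a leaf $x_i$ to each $y_i$ by an edge of length $\ell$. Say that $x_i$ and $y_i$ have index $i$.

For $1\le j<n$, let $M_j$ have outputs in $\{y_j,y_{j+1}\}$. On a path vertex it chooses uniformly. On a leaf it outputs the nearer of the two with probability $1-\frac12e^{-\ell}$. Since $2-e^{-\ell}\le e^\ell$, the mechanism $M_j$ is $d$-private. Let $R_j$ be the remap given by $(\beta,1)$-universality.

For $i\le j$, every point of $B(x_i,d(x_i,y_j))$ has index at most $j$. For $i>j$, every point of $B(x_i,d(x_i,y_{j+1}))$ has index greater than $j$. In both cases $R_jK(x_i)$ gives this ball probability at least $1-\frac\beta2e^{-\ell}\ge3/4$.

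Let $g_j(z)$ be the probability that $R_j(z)$ has index at most $j$, minus $1/2$. Let $f_i=dK(x_i)/dK(y_1)$, so that $0\le f_i\le A:=e^{\alpha(\ell+1)}$. Then $\int f_ig_j\,dK(y_1)$ is at least $1/4$ for $i\le j$, and at most $-1/4$ for $i>j$. Therefore
$$\int\sum_{i,j}\frac{f_i(z)g_j(z)}{j-i+1/2}\,dK(y_1)(z)\ \ge\ \frac14\sum_{i,j}\frac1{|j-i+1/2|}=\Omega(n\log n).$$
By Hilbert's inequality, the matrix $\big(1/(j-i+1/2)\big)$ has operator norm at most $\pi$; it is a section of a Toeplitz operator whose symbol has modulus $\pi$. The integrand is thus at most $\pi\cdot A\sqrt n\cdot\sqrt n/2$. Since $A$ does not depend on $n$, this is a contradiction for large $n$. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 3.** The privacy bounds of the coordinates multiply, so the product mechanism is $\alpha d_1$-private. Take the sum of the coordinate scores. By independence, the inequalities (9) multiply to give (9) for $d_1$, with $\beta^n$ in place of $\beta$. Apply Theorem 3. ∎

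**Proof of Proposition 4.** Let $\ell=2\ln(2C)/n$ and $f(x)=\sqrt{k_x}$. Antipodal points have overlap at most $1/2$, so by (1) their images are at distance at least $1/2$. Adjacent points have images at distance at most $\alpha\ell$. Enflo's inequality [25] states that, for a map from the cube to a Hilbert space, the mean squared length of a diagonal is at most $n$ times the mean squared length of an edge. Hence $1/4\le n\alpha^2\ell^2$, which is the claim. ∎
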